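# How Far a Swarm Needs to Stop: Optimal Safety Envelopes for Contract-Based Distributed MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contract-based distributed MPC lets agents join and leave a network at any time by requiring each of them to hold a plan that stops within a prescribed safety envelope. We ask which envelopes and communication ranges admit every state that a centralized controller could keep safe. Consider any number of agents with acceleration bound $a$ and current speeds at most $v$. If they could avoid collisions forever with accelerations at most $b<a$, then they can all stop within distance $v^2/(2(a-b))$. This bound is sharp, and we determine the optimal envelope, horizon and range exactly. For $b=a$ no bound exists, even without obstacles. We construct a swarm of $M$ identical balls in $\mathbb R^3$, with initial speeds bounded independently of $M$, that can avoid collisions only by reaching speeds of order at least $M^{1/3}$.

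## I. Introduction

Mobile robots with short-range communication must remain safe with respect to agents they cannot yet hear. The distributed model predictive control (MPC) scheme of Bodmer, Saccani, Zeilinger and Carron [1] achieves this through contracts. Cells separate the plans of current neighbors, a safety envelope limits the progress of each plan, and every plan ends at an equilibrium. If the local problems are feasible initially, the scheme avoids collisions however the network changes.

This leaves open how much is lost in the feasibility assumption. A single agent in empty space can stop within its braking distance. An agent in a crowd may be unable to brake because another agent needs it to get out of the way, and it may in turn impose the same on a third. It is not clear that such chains end, or that a fixed communication range can accommodate them as the fleet grows.

*Contributions.* First, we show that any reserve of acceleration yields a stopping maneuver whose size is independent of the number of agents and of the obstacles (Theorem 1). Second, we prove that its speed profile cannot be lowered at any instant (Theorem 2). This determines the optimal safety envelope, which is a tuning parameter in [1], and the minimal communication range (Corollary 1). Third, we show that without a reserve, collision avoidance alone can force a swarm in empty space to reach arbitrarily high speeds (Theorem 3).

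*Related works.* Braking maneuvers certify safety under limited communication or sensing in [2]–[5]. In [3] and [5], the range is tied to the braking distance of one vehicle. These works prove that feasibility persists, whereas we compare the feasible set with the viability kernel [6], that is, the complement of the inevitable collision states [7]. For a fixed linear system with convex constraints, scaled copies of the kernel are handled by sufficiently long horizons [8]. Collision constraints are not convex, and we need bounds that are uniform in the dimension. Forced displacements in a one-dimensional formation are studied in [9], and contact conditions for optimal fleet motions in [10]. We know of no earlier sharp bound for general fleets, or of an example of forced unbounded acceleration.

Our upper bound uses the classical technique of time scaling [11], [12], which also underlies path-consistent braking [13]. The main new ingredients are the two constructions behind the lower bounds. The second generates many trajectories from a few by a symmetry group, an idea used in molecular dynamics [14].

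*Notation.* The Euclidean norm is $\|\cdot\|$, the coordinate vectors of $\mathbb R^3$ are $e_x,e_y,e_z$, and $x_+=\max\{x,0\}$. Trajectories have Lipschitz velocities, and statements on accelerations hold almost everywhere.

## II. Problem Description

### A. System setup

Agents $i=1,\dots,M$ are balls of diameter $\epsilon$ that obey

$$
\ddot p_i=u_i,\quad \|u_i\|\le a,\quad p_i\in\mathcal W_i,\quad \|\dot p_i\|\le\bar v,\quad \|p_i-p_j\|\ge\epsilon\ \ (j\ne i). \tag{1}
$$

The workspaces $\mathcal W_i\subseteq\mathbb R^3$ are closed sets that encode obstacles or lanes. The speed limit $\bar v$ may be infinite.

**Definition 1.** For $0<b\le a$, a *$b$-motion* is a solution of (1) on $[0,\infty)$ with $\|u_i\|\le b$ for all $i$. For finite $v\in(0,\bar v]$, the set $\mathcal S_b(v)$ consists of the initial states of $b$-motions whose initial speeds are at most $v$.

Thus $\mathcal S_a(v)$ contains exactly the states with speeds at most $v$ that a centralized controller can keep safe. States in $\mathcal S_b(v)$ can be kept safe with a *reserve* $a-b$. If $\bar v=\infty$, multiplying all velocities of a safe state by $\sqrt{b/a}$ creates such a reserve.

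### B. Communication and contracts

Agents communicate up to distance $r$. The awareness set of [1] is then a ball of radius $\rho=(r-\epsilon)/2$.

**Definition 2.** An *envelope* for the range $r$ is a non-increasing function $E:[0,\infty)\to[0,\infty)$ that vanishes after a finite horizon and satisfies $\int_0^\infty E\le\rho$. A state is *feasible for $E$* if it is the initial state of an $a$-motion with $\|\dot p_i(t)\|\le E(t)$ for all $i$ and $t$.

This is the continuous-time form of the constraints in [1]. With sampling time $T_s$, the coefficients

$$
\alpha_k=\frac1\rho\int_{kT_s}^{(k+1)T_s}E
$$

are non-increasing and sum to at most one, as [1, Def. 3] requires. The vanishing of $E$ is the terminal equilibrium constraint. Cells do not appear because any collision-free plans lie in some admissible family of cells [1, Lemma 1].

### C. Problem formulation

**Problem 1.** Given $a,b,v,\bar v,\epsilon$, find all envelopes for which every state of $\mathcal S_b(v)$ is feasible, for every $M$ and all workspaces. Determine the least range $r^*$ for which such an envelope exists.

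## III. The Optimal Envelope

Throughout this section, $b<a$.

### A. Ingredients

At time $s$, a $b$-motion with initial speeds at most $v$ has speeds at most

$$
w(s)=\min\{v+bs,\ \bar v\}.
$$

We will replay such a motion on a clock $\sigma$ that slows down according to

$$
\ddot\sigma=-\frac{a-b\dot\sigma^2}{w(\sigma)},\qquad \sigma(0)=0,\quad\dot\sigma(0)=1. \tag{2}
$$

Let $T$ be the first zero of $\dot\sigma$, and keep $\sigma$ constant afterwards. Define

$$
V(t)=w(\sigma(t))\,\dot\sigma(t),\qquad D=\int_0^TV=\int_0^{\sigma(T)}w .
$$

**Lemma 1.** The rate $\dot\sigma$ decreases from $1$ to $0$, and $T$ is finite.

(i) If $\bar v=\infty$, let $\varphi=\arccos(1-2b/a)$ and $\Omega=(a/v)\sin\varphi$. Then, on $[0,T]$,

$$
V(t)=v\,\frac{\sin(\varphi-\Omega t)}{\sin\varphi},\qquad T=\frac va\,\frac{\varphi}{\sin\varphi},\qquad D=\frac{v^2}{2(a-b)} .
$$

(ii) If $\bar v=v$, then, on $[0,T]$,

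$$
V(t)=v\sqrt{\frac ab}\tanh\frac{\sqrt{ab}\,(T-t)}{v},\qquad T=\frac{v}{\sqrt{ab}}\operatorname{artanh}\sqrt{\frac ba},\qquad D=\frac{v^2}{2b}\ln\frac a{a-b}.
$$

See Appendix A for the proof.

Equation (2) is pessimistic: it assumes that at every instant some agent moves at speed $w$ and is already braking at rate $b$. The next lemma provides a fleet in which this nearly happens, and whose agents are forced to share one clock.

**Lemma 2 (Locked ring).** For every $\lambda\in(0,1)$ and $s_1>0$ there are a number $M$, coplanar arcs $\mathcal W_i$, and a $b$-motion $\gamma$ with initial speeds at most $v$, such that:

(a) For all $i$ and $s\in[0,s_1]$, $\ \|\gamma_i'(s)\|\ge\lambda w(s)$ and $\|\gamma_i(s)-\gamma_i(0)\|\ge\lambda\int_0^sw$.

(b) For all but finitely many $s\in[0,s_1]$, some $i$ satisfies $\gamma_i''(s)\cdot\gamma_i'(s)\le-\lambda b\|\gamma_i'(s)\|$.

(c) Every $a$-motion with the same initial state has the form $p_i(t)=\gamma_i(s(t))$ until $s$ first reaches $s_1$. The function $s$ is common to all agents, and $\dot s$ is locally Lipschitz.

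See Appendix B for the construction.

### B. Theoretical analysis

**Theorem 1.** For any $M$ and any workspaces, every state of $\mathcal S_b(v)$ starts an $a$-motion with $\|\dot p_i(t)\|\le V(t)$ for all $i$ and $t$. In particular, all agents are at rest at time $T$, each having traveled at most $D$.

*Proof.* Let $\gamma$ be a $b$-motion from the state, and set $p_i(t)=\gamma_i(\sigma(t))$. This has the same initial state. It visits only configurations visited by $\gamma$, so the workspace and collision constraints hold. Moreover, $\|\dot p_i\|\le w(\sigma)\dot\sigma=V\le\bar v$. For $t<T$,

$$
\|\ddot p_i\|=\|\gamma_i''\dot\sigma^2+\gamma_i'\ddot\sigma\|\le b\dot\sigma^2+w(\sigma)|\ddot\sigma|=a .
$$

The velocities are continuous at $T$ and zero afterwards. ∎

**Theorem 2.** For every $\eta>0$ there are a number $M$, coplanar workspaces, and a state of $\mathcal S_b(v)$ with the following property. In every $a$-motion from this state, every agent satisfies

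$$
\|\dot p_i(t)\|\ge V(t)-\eta\ \text{ on }[0,T],\qquad \max_{t\le T}\|p_i(t)-p_i(0)\|\ge D-\eta .
$$

*Proof.* Fix $\lambda\in(0,1)$, choose $s_1$ with $\lambda\int_0^{s_1}w>vT+aT^2/2$, and apply Lemma 2. Consider any $a$-motion from the initial state of $\gamma$. No agent moves farther than $vT+aT^2/2$ by time $T$. Hence (a) and (c) give $p_i=\gamma_i(s)$ with $s<s_1$ on $[0,T]$, where $s(0)=0$ and $\dot s(0)=1$.

*A differential inequality.* While $\dot s>0$, take the agent given by (b) and project $\ddot p_i=\gamma_i''\dot s^2+\gamma_i'\ddot s$ onto its direction of travel. This yields

$$
-a\le-\lambda b\dot s^2+\|\gamma_i'\|\,\ddot s .
$$

By (a), it follows that

$$
\ddot s\ge F_\lambda(s,\dot s):=-\frac{(a-\lambda b\dot s^2)_+}{\lambda w(s)} .
$$

*Comparison.* On the nonnegative quadrant, $F_\lambda$ is Lipschitz and non-decreasing in both arguments. Let $\sigma_\lambda$ solve $\ddot\sigma_\lambda=F_\lambda(\sigma_\lambda,\dot\sigma_\lambda)$ with the initial data of (2), up to the first zero $T_\lambda$ of $\dot\sigma_\lambda$, and keep it constant afterwards. While both rates are positive, the function

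$$
y=(\sigma_\lambda-s)_++(\dot\sigma_\lambda-\dot s)_+
$$

satisfies $\dot y\le Ly$ for some constant $L$. Since $y(0)=0$, it vanishes. The same comparison applies to $\sigma$ in place of $s$, because $F_\lambda\le F_1$, and shows that $T_\lambda\le T$. Consequently $s\ge\sigma_\lambda$ and $\dot s\ge\dot\sigma_\lambda$ on all of $[0,T_\lambda]$.

Using (a) once more,

$$
\|\dot p_i\|\ge\lambda w(\sigma_\lambda)\dot\sigma_\lambda\ \text{ on }[0,T],\qquad \|p_i(T_\lambda)-p_i(0)\|\ge\lambda\int_0^{\sigma_\lambda(T_\lambda)}w .
$$

As $\lambda\to1$, the right-hand sides converge to $V$ (uniformly) and to $D$. This follows from continuous dependence on $\lambda$, since $\dot\sigma$ reaches zero with nonzero slope. ∎

Together, the two theorems solve Problem 1 for $b<a$.

**Corollary 1.** An envelope $E$ solves Problem 1 if and only if $E\ge V$. The smallest such envelope is $\hat V(t)=\max_{\tau\ge t}V(\tau)$, the shortest horizon is $T$, and $r^*=\epsilon+2\int_0^T\hat V$. In particular,

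$$
r^*-\epsilon=
\begin{cases}
\dfrac{v^2}{a-b}, & \bar v=\infty,\ b\le a/2,\\[3mm]
\dfrac{v^2}{a-b}\cdot\dfrac{\varphi+1-\pi/2}{1-\cos\varphi}, & \bar v=\infty,\ b>a/2,\\[3mm]
\dfrac{v^2}{b}\ln\dfrac a{a-b}, & \bar v=v .
\end{cases}
$$

*Proof.* Sufficiency is Theorem 1. Necessity is Theorem 2 with $\eta\to0$. In the first and third cases $V$ is non-increasing, so $\int\hat V=D$. In the second, $V$ rises to $v/\sin\varphi$ at time $(\varphi-\pi/2)/\Omega$ and then decreases. Hence

$$
\int\hat V=\frac{v^2(\varphi+1-\pi/2)}{a\sin^2\varphi},
$$

and $a\sin^2\varphi=2(a-b)(1-\cos\varphi)$. ∎

*Remark 1.* Without a speed limit there is a threshold at $b=a/2$. Up to it, a fleet can always stop without exceeding its largest initial speed. Above it, there are fleets in which every agent must first accelerate to nearly $av/(2\sqrt{b(a-b)})>v$. At the threshold, the optimal envelope is $v\cos(at/v)$, and a uniform envelope needs an awareness radius larger by the factor $\pi/2$.

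### C. Closed-loop execution

The same maneuver lets the contracts follow an entire centralized motion. We use buffered Voronoi cells [15], built at each prediction time from the shifted previous plans.

**Proposition 1.** Let $\bar v=v$ and $r\ge r^*+2vT_s$. Let $\gamma$ be a $b$-motion whose pairwise distances are at least $\epsilon+2vT_s$. Then the agents can execute $\gamma$ while replanning every $T_s$, with each new plan inside these cells and within one fixed envelope.

*Proof.* Let $\tilde\sigma(\tau)=\tau$ for $\tau\le T_s$, and $\tilde\sigma(\tau)=T_s+\sigma(\tau-T_s)$ afterwards. At time $t$, agent $i$ plans $\tau\mapsto\gamma_i(t+\tilde\sigma(\tau))$. By the proof of Theorem 1, these plans satisfy (1) and respect the envelope $v\dot{\tilde\sigma}$, whose integral is $D+vT_s\le\rho$.

The shifted previous plans are $\gamma_i(t+\sigma(\tau))$. Their cells contain the balls of radius $vT_s$ around them. Since $0\le\tilde\sigma-\sigma\le T_s$, the new plans lie in these balls. ∎

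## IV. Forced Acceleration in Empty Space

The range $r^*$ diverges as $b\to a$, but the proof of this used lanes. We now show that the agents alone can cause a divergence. In this section, $\mathcal W_i=\mathbb R^3$ and $\bar v=\infty$. Until the final rescaling, we take $a=1$ and treat $\epsilon$ as a free parameter.

### A. Critical contacts

**Lemma 3.** Let $n$ be a unit vector, and let $t_1,t_2<t^*$ satisfy

$$
\delta:=\tfrac12(t^*-t_1)^2+\tfrac12(t^*-t_2)^2<\epsilon .
$$

Suppose that $\ddot\gamma_1=n$ on $(t_1,t^*)$, that $\ddot\gamma_2=-n$ on $(t_2,t^*)$, and that $\gamma_1(t^*)-\gamma_2(t^*)=\epsilon n$. For $m=1,2$, let $p_m$ have input $\|u_m\|\le1$ and the same state as $\gamma_m$ at time $t_m$. If $\|p_1(t^*)-p_2(t^*)\|\ge\epsilon$, then $p_m=\gamma_m$ on $[t_m,t^*]$ for both $m$.

*Proof.* We have $p_1(t^*)-p_2(t^*)=(\epsilon-\delta)n+J$, where

$$
J=\int_{t_1}^{t^*}(t^*-t)\,u_1\,dt-\int_{t_2}^{t^*}(t^*-t)\,u_2\,dt,\qquad\|J\|\le\delta .
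$$

The norm of the sum reaches $\epsilon$ only if $J=\delta n$. This forces $u_1=n$ and $u_2=-n$. ∎

The two intervals in Lemma 3 may have different lengths, so a critical contact need not conserve momentum. We will arrange that every agent is always heading for such a contact, and that the momentum gains accumulate.

### B. A periodic swarm

We work in a frame with constant acceleration $ge_y$. A curve $\gamma$ represents the trajectory $\gamma(t)+\frac12gt^2e_y$, whose *input* is $\ddot\gamma+ge_y$. Distances between agents are the same in both frames.

**Proposition 2.** There are $g>0$, $\epsilon>4$, $v_0<\infty$, and an infinite family of curves $\gamma:\mathbb R\to\mathbb R^3$ with $\|\dot\gamma\|\le v_0$, one of which is at the origin at time $0$, such that:

(a) Any two curves are at distance at least $\epsilon$ at all times.

(b) The time axis of each curve splits into *phases* of length in $[1/2,2]$. On each phase the input is a constant unit vector.

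(c) If a phase of $\gamma$ with input $n$ ends at $t^*$, then another curve $\tilde\gamma$ ends a phase with input $-n$ at $t^*$, and $\gamma(t^*)-\tilde\gamma(t^*)=\epsilon n$.

*Proof.* The swarm consists of sliding layers of three kinds, generated from curves $A$, $B$ and $C$. We take $g$ small. All $O(1)$ terms are bounded uniformly in time as $g\to0$.

*Step 1: the curve $A$.* Put $\kappa=\sqrt{1-g^2}$ and

$$
n_1=\big(0,-\tfrac{\sqrt3}2,\tfrac12\big),\qquad n_2=\big(0,\tfrac{\sqrt3}2,\tfrac12\big),\qquad n_3=(0,-g,-\kappa).
$$

Let $\tau_2=1$, and determine $\tau_1,\tau_3$ from $\sum_l\tau_l(n_l-ge_y)=0$. These two linear equations are nonsingular at $g=0$, and $\tau_1,\tau_3\to1$ as $g\to0$. Set $t_3=1+\tau_3$ and $P=\tau_1+t_3$.

Let $A(0)=0$, and give $A$ the inputs $n_1,n_2,n_3$ on $(-\tau_1,0)$, $(0,1)$, $(1,t_3)$, repeated with period $P$. Then $\dot A$ is $P$-periodic. Fix the additive constant in $\dot A_y$ by requiring mean zero, and the one in $\dot A_z$ by

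$$
n_1\cdot\dot A(0)+n_2\cdot\dot A(1)=0. \tag{3}
$$

This is possible because $n_1+n_2=e_z$. At $g=0$ it gives $\dot A_z(0)=-1$ and $\dot A_z(t_3)=-3/2$.

Now define $\nu$ and $\epsilon$ by

$$
g\big(\nu+\dot A_y(t_3)\big)=\kappa\big(\tfrac\kappa2-\dot A_z(t_3)\big),\qquad \tfrac{\sqrt3}2\,\epsilon=\nu+A_y(1). \tag{4}
$$

Then $g\nu\to2$. Hence $\epsilon\to\infty$, $g\epsilon=O(1)$, and $\nu=\frac{\sqrt3}2\epsilon+O(1)$.

Finally, set $A_x(t)=\epsilon t$. We obtain $A_y=O(1)$ and

$$
A(t+P)=A(t)+d,\qquad d=(\epsilon P,0,d_z),\quad d_z=O(1).
$$

*Step 2: the curves $B$ and $C$.* Let $Q=\operatorname{diag}(-1,1,-1)$, so that $Qn_1=-n_2$ and $Qn_2=-n_1$. Define a map on curves by

$$
(\Phi\gamma)(t)=Q\gamma(t+1)+q,\qquad q=-QA(1)-\epsilon n_1 .
$$

By (4), $q_y=\nu$. The curve $B=\Phi A$ has $B_x(t)=-\epsilon t$ and input $-n_1$ on $(-1,0)$. By the choice of $q$ and by (3),

$$
A(0)-B(0)=\epsilon n_1,\qquad n_1\cdot\big(\dot A(0)-\dot B(0)\big)=0. \tag{5}
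$$

Define $C$ by $C(t_3)=A(t_3)-\epsilon n_3$ and $\dot C(t_3)=(0,-\nu,\kappa/2)$. Its acceleration is $\kappa e_z$ on $(t_3-1,t_3)$ and $-\kappa e_z$ on $(t_3,t_3+1)$, repeated with period $2$. Its inputs are thus the unit vectors $(0,g,\pm\kappa)$, and the input before $t_3$ is $-n_3$. By (4),

$$
A(t_3)-C(t_3)=\epsilon n_3,\qquad n_3\cdot\big(\dot A(t_3)-\dot C(t_3)\big)=0. \tag{6}
$$

The function $C_z(t)-C_z(t_3)$ changes sign under $t\mapsto t+1$. Therefore $C$ is fixed by the map

$$
(\Psi\gamma)(t)=Q\gamma(t+1)+q',\qquad q'=\big(2C_x(t_3),\ \nu,\ 2C_z(t_3)\big).
$$

Put $f=q'-q$, and note that $f_y=0$.

*Step 3: the swarm.* Write $[\tau,x]$ for the map $\gamma\mapsto\gamma(\cdot+\tau)+x$. Let $\Lambda$ be the commutative group generated by

$$
\Pi=[P,-d],\qquad\Pi'=[P,d],\qquad H=[2,2\nu e_y],\qquad[0,f].
$$

We have $\Phi^2=H$. Conjugation by $\Phi$ sends $[\tau,x]$ to $[\tau,Qx]$, which preserves $\Lambda$ because $Qd=-d$ and $Qf=-f$. Hence $\mathcal G=\Lambda\cup\Lambda\Phi$ is a group, and it contains $\Psi=[0,f]\Phi$.

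The swarm is the union of the $\mathcal G$-orbits of $A$ and $C$. Since $\Pi A=A$, $\Pi'B=B$ and $HC=\Psi C=C$, its members are

$$
A_{ijl}=H^jA+2id+lf,\qquad B_{ijl}=H^jB+2id+lf,\qquad C_{ijl}=(\Pi')^i\,\Pi^jC+lf,
$$

with $i,j,l\in\mathbb Z$. Their speeds are bounded.

Because $Qe_y=e_y$, each element of $\mathcal G$ acts on inputs by its linear part, which is the identity or $Q$. This gives (b). Up to $\mathcal G$, every phase is one of the three phases of $A$, or the phase of $C$ ending at $t_3$. Contact (5) pairs the first phase of $A$ with an image of the second. Contact (6) pairs the third with that of $C$. This gives (c).

*Step 4: separation of the contact pairs.* Let $\Delta$ be the relative position in (5) or (6), let $n$ be its normal, and let $\tau$ be the signed time from the contact. We have $\|\ddot\Delta\|\le2$, so $n\cdot\Delta\ge\epsilon-\tau^2$. We also have $n\perp e_x$ and $|\Delta_x|\ge\epsilon|\tau|$. Hence, for $\epsilon\ge2$,

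$$
\|\Delta\|^2\ge\epsilon^2\tau^2+(\epsilon-\tau^2)_+^2\ge\epsilon^2+(\epsilon^2-2\epsilon)\tau^2\ge\epsilon^2. \tag{7}
$$

*Step 5: separation of all other pairs.* Define the height $\zeta(x,y,z)=z-xd_z/(\epsilon P)$. Its gradient has norm $1+o(1)$, and it vanishes on $d$ and $e_y$. From the definitions,

$$
\zeta(A)=O(1),\quad\zeta(B)=-\tfrac\epsilon2+O(1),\quad\zeta(C)=\epsilon+O(1),\quad\zeta(f)=\tfrac{5\epsilon}2+O(1).
$$

Call the curves with a given letter and a given $l$ a layer. Layers that are not adjacent differ in height by at least $3\epsilon/2-O(1)$, so their members cannot collide. The map $\Psi$ preserves the layer $C_{\cdot\cdot0}$ and sends the layer $A_{\cdot\cdot0}$ below it to the layer $B_{\cdot\cdot1}$ above it. Up to $\mathcal G$, four cases therefore remain.

1. *$A$ and $A_{ij0}$.* If $j\ne0$, the $y$-distance is at least $2\nu-O(1)>\epsilon$. If $j=0$ and $i\ne0$, the $x$-distance is at least $2P\epsilon$.

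2. *$C$ and $C_{ij0}$.* If $i\ne j$, the $x$-distance is at least $P\epsilon$. If $i=j\ne0$, the $y$-distance is at least $2P\nu>\epsilon$.

3. *$A$ and $B_{ij0}$.* After applying a power of $\Pi$, we may assume $i=0$. The $y$-distance is at least $|2j+1|\nu-O(1)$, which exceeds $\epsilon$ unless $j\in\{0,-1\}$. The case $j=0$ is (7). For $j=-1$, the map $\Phi$ sends the pair $(A,H^{-1}B)$ to $(B,A)$, so (7) applies again.

4. *$A$ and $C_{ij0}$.* After applying a power of $\Pi$, we may assume $i=j$, so the second curve is $C(\cdot+2iP)$. The case $i=0$ is (7). Otherwise, the $x$-distance is $\epsilon|t-t_3|$, which suffices when $|t-t_3|\ge1$. When $|t-t_3|\le1$, the $y$-distance is at least $(2P-1)\nu-O(1)>\epsilon$.

This proves (a) for all sufficiently small $g$. ∎

### C. Finite swarms

**Theorem 3.** There are absolute constants $c_0,c_1>0$ and $M_0$ with the following property. For all $a,\epsilon>0$ and $M\ge M_0$, there is a state of $M$ agents in empty space that lies in $\mathcal S_a(c_0\sqrt{a\epsilon})$ and from which every $a$-motion satisfies

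$$
\sup_t\|\dot p_1(t)\|\ge c_1M^{1/3}\sqrt{a\epsilon},\qquad \sup_t\|p_1(t)-p_1(0)\|\ge c_1M^{2/3}\epsilon .
$$

*Proof.* By rescaling length and time, it suffices to treat $a=1$ and the value of $\epsilon$ from Proposition 2. Let $L=\epsilon(M^{1/3}-1)/2$. Comparing volumes shows that at most $M$ curves start within distance $L$ of the origin. Keep all of them, and add further curves of the family until there are $M$. They represent an $a$-motion with initial speeds at most $v_0$.

Consider any $a$-motion from the same state, and put $v_1=v_0+2\epsilon$. Suppose that a phase of a curve $\gamma$ ends at a time $t^*>0$ with

$$
\|\gamma(t^*)\|+v_1t^*\le L-\epsilon . \tag{8}
$$

We claim that $\gamma$ was kept and that its agent follows it on $[0,t^*]$. We argue by induction on $\lceil2t^*\rceil$.

At time $t^*$, both $\gamma$ and its partner from Proposition 2(c) lie within $L-v_1t^*$ of the origin. Both therefore start within $L$ and were kept. For either curve, the phase ending at $t^*$ begins at some $t'\le t^*-1/2$. If $t'>0$, the left-hand side of (8) for the preceding phase is at most

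$$
L-(v_1-v_0)(t^*-t')\le L-\epsilon ,
$$

so the induction hypothesis applies. In either case, the agent has its reference state at time $\max\{t',0\}$. Lemma 3, applied in the inertial frame with $\delta\le4<\epsilon$, proves the claim.

Let agent $1$ be the one starting at the origin. Its curve satisfies $\|\gamma(t)\|\le v_0t$, so the agent must follow it until at least the time

$$
t_M=\frac{L-\epsilon}{v_0+v_1}-2,
$$

which is of order $M^{1/3}$. At that time its speed is at least $gt_M-v_0$, and its displacement is at least $gt_M^2/2-v_0t_M$. ∎

The construction uses exact contacts, but its consequences hold on open sets of states.

**Corollary 2.** Let $v>c_0\sqrt{a\epsilon}$, and let $\hat v,\rho>0$ be arbitrary. In empty space there are $M$, $b<a$, and a nonempty open set of states in $\mathcal S_b(v)$ from which every $a$-motion exceeds the speed $\hat v$ and carries some agent farther than $\rho$.

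*Proof.* Choose $M$ so that the bounds of Theorem 3 exceed $\hat v$ and $\rho$, and let $p$ be an $a$-motion from the state given there. By the Arzelà–Ascoli theorem, the states that admit an $a$-motion with all speeds at most $\hat v$ form a closed set. The same holds for displacements at most $\rho$. The initial state of $p$ lies in neither set.

For small $\mu>0$, neither does the initial state of $(1+\mu)\,p(t/(1+\mu))$. This motion has the same initial velocities, accelerations at most $a/(1+\mu)$, and pairwise distances at least $(1+\mu)\epsilon$. Fix $b$ with $a/(1+\mu)<b<a$. Any sufficiently close state can be steered onto this motion in unit time by a small cubic correction, and hence lies in $\mathcal S_b(v)$. ∎

## V. Discussion and Limitations

### A. Consequences for contract design

Range rules based on the braking distance of one vehicle correspond to the limit $b\to0$ of Corollary 1, where $r^*-\epsilon\to v^2/a$. Admitting states that need more of the available acceleration costs additional range, but the cost does not grow with the fleet. A speed limit equal to $v$ reduces the divergence as $b\to a$ from order $1/(a-b)$ to a logarithm, because it also restricts the centralized controller.

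More general terminal sets are suggested in [1, Remark 3] as a way to gain flexibility. They cannot recover all centrally safe states. A scheme that enforces an envelope $E$ at every replanning step keeps closed-loop speeds at most $E(0)$. From the states of Corollary 2 with $\hat v=E(0)$, every such motion leads to a collision.

### B. Limitations

Theorem 2 uses lanes. They can be given a small positive width by the compactness argument of Corollary 2. In empty space, however, we prove only that the required range diverges as $b\to a$ when $v>c_0\sqrt{a\epsilon}$, and we do not determine the rate. We also do not know whether the exponents in Theorem 3 are optimal, or whether that theorem has a planar analogue.

Feasibility here means that suitable plans and cells exist. Finding them for a given initial state may require global information, and agents with selfish costs need not select the plans of Proposition 1. Finally, our agents are double integrators whose inputs may vary between samples, and collisions are forbidden at all times.

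## VI. Conclusion

With an acceleration reserve, one explicit envelope admits every centrally safe state, for any number of agents, and no smaller envelope does. Without a speed limit, the worst-case stopping distance of a fleet equals the braking distance of one vehicle that uses only the reserve. Without a reserve, a swarm in empty space may be safe only because it keeps accelerating, and no envelope or communication range covers fleets of all sizes.

## Appendix

### A. Proof of Lemma 1

While $0\le\dot\sigma\le1$, we have $\sigma(t)\le t$ and therefore $\ddot\sigma\le-(a-b)/(v+bt)$. The right-hand side is not integrable on $[0,\infty)$, so $\dot\sigma$ decreases to zero in finite time.

In case (i), differentiating and using (2) shows that $(a-b\dot\sigma^2)/w(\sigma)^2$ is constant. It therefore equals $(a-b)/v^2$. The function $x(t)=\int_0^tV$ satisfies $w(\sigma)^2=v^2+2bx$, so

$$
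\ddot x=2b\dot\sigma^2-a=(2b-a)-\frac{4b(a-b)}{v^2}\,x=-a\cos\varphi-\Omega^2x .
$$

With $x(0)=0$ and $\dot x(0)=v$, this gives the stated $V$, and $T=\varphi/\Omega$. Integrating yields $D=v^2/(a(1+\cos\varphi))=v^2/(2(a-b))$.

In case (ii), equation (2) is the separable equation $v\ddot\sigma=-(a-b\dot\sigma^2)$. Solving it and integrating gives the stated formulas. ∎

### B. Proof of Lemma 2

*The polygon.* Fix $\mu\in(\lambda,1)$ and an integer $K\ge2$ with $\mu(K+1)/(K-1)<1$. Let $\beta>0$ be small. Inscribe in a circle centered at the origin a polygon with $K$ pairwise non-adjacent sides of length $(1+2\sin\beta)\epsilon$ and all other sides of length $\epsilon$. By using many sides, the radius $R$ can be made arbitrarily large.

Replace each long side by the other three sides of an outward isosceles trapezoid, each of length $\epsilon$. Number the vertices of the resulting equilateral polygon cyclically and counterclockwise. For large $R$, non-consecutive vertices are more than $\epsilon$ apart. Every side has a component of at least $\epsilon\sin\beta-O(1/R)$ in the counterclockwise direction.

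With its base fixed, trapezoid $j$ is a four-bar linkage with one smooth degree of freedom $\xi_j$. Take $\xi_j$ to be the displacement of one top vertex parallel to the base, measured counterclockwise. At $\xi_j=0$, each top vertex moves perpendicularly to its leg. Its derivative in $\xi_j$ therefore has component $1$ along the base and $\pm\tan\beta$ across it. Denote the vertices by $z_i(\xi)\in\mathbb C$.

*The motion.* Choose a smooth $\omega\ge0$ on $[0,\infty)$ that is positive exactly on a bounded interval $[0,s_2)$ and satisfies

$$
\omega\le\mu w,\qquad|\omega'|\le\mu b,\qquad\omega>\lambda w\ \text{ on }[0,s_1+1].
$$

Such a function is obtained by smoothing $\frac12(\lambda+\mu)w$ and letting it decay slowly later on. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,s_1]$ and to $0$ after $s_1+1$. Let $Y$ be a $1$-periodic $C^1$ function with $Y''=-1$ on $(0,1/K)$ and $Y''=1/(K-1)$ on $(1/K,1)$. For small $h>0$, set

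$$
\xi_j(s)=h^2\chi(s)\big(\mu b+\omega'(s)\big)\,Y\!\Big(\frac sh-\frac jK\Big),\qquad \gamma_i(s)=\exp\!\Big(\frac{\mathrm i}R\int_0^s\omega\Big)\,z_i(\xi(s)).
$$

Let $\mathcal W_i=\gamma_i([0,s_2])$. Consecutive agents are always at distance exactly $\epsilon$, and for small $h$ all other pairs are farther apart.

*Properties (a) and (b).* Let $\mathbf t_i(s)$ be the counterclockwise unit vector perpendicular to $\gamma_i(s)$. Since $|z_i|=R+O(1)$, differentiation gives

$$
\gamma_i'=\omega\,\mathbf t_i+O(R^{-1}+h),\qquad\gamma_i''=m_i\,\mathbf t_i+O(\beta+R^{-1}+h), \tag{9}
$$

with constants independent of $s,\beta,R,h$. Here $m_i=\omega'$ for vertices on the circle. For the top vertices of trapezoid $j$,

$$
m_i=\omega'+\chi\,(\mu b+\omega')\,Y''\!\Big(\frac sh-\frac jK\Big).
$$

In all cases,

$$
-\mu b\le m_i\le\mu b\,\frac{K+1}{K-1}<b .
$$

For all but finitely many $s\le s_1$, one trapezoid has $Y''=-1$, and its top vertices have $m_i=-\mu b$.

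Choose $\beta$ small, then $R$ large, then $h$ small. By (9), $\gamma$ is a $b$-motion with $\|\gamma_i'\|\le w$, and (b) holds. Property (a) follows from $\omega>\lambda w$ and the fact that $\mathbf t_i$ turns by only $O(1/R)$.

*Property (c).* The polar angle of $\gamma_i$ increases strictly on $[0,s_2]$, and by less than $\pi$ in total. Strict increase follows from (9) up to $s_1+1$, and from $\xi=0$ afterwards. Any $a$-motion from the given state therefore has the form $p_i(t)=\gamma_i(s_i(t))$ with continuous $s_i$ and $s_i(0)=0$.

On $[0,s_1+1]$,

$$
\gamma_{i+1}'\cdot(\gamma_{i+1}-\gamma_i)\ge\omega\epsilon\sin\beta-O(R^{-1}+h)>0 .
$$

Thus, near any point $(s_0,s_0)$ with $s_0\le s_1$, the distance $\|\gamma_{i+1}(s')-\gamma_i(s)\|$ is strictly increasing in $s'$. It equals $\epsilon$ when $s'=s$.

Suppose that all $s_i$ equal $s_0\le s_1$ at some time. At nearby times, collision avoidance then forces $s_1(t)\le s_2(t)\le\dots\le s_M(t)\le s_1(t)$ for these functions, so they remain equal. By continuity, they coincide with one function $s(t)$ until it first reaches the level $s_1$.

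Finally, for a vertex on the circle, $\int_0^{s(t)}\omega$ is its arc-length coordinate, which has a locally Lipschitz derivative. Since $\omega$ is smooth and positive on $[0,s_1]$, the derivative $\dot s$ is locally Lipschitz as well. ∎

## References

[1] S. Bodmer, D. Saccani, M. N. Zeilinger, and A. Carron, "Anytime plug-and-play control with contract-based distributed MPC," arXiv:2607.04215, 2026.

[2] D. Saccani, L. Fagiano, M. N. Zeilinger, and A. Carron, "Model predictive control for multi-agent systems under limited communication and time-varying network topology," arXiv:2304.01649, 2023.

[3] K. E. Bekris, K. I. Tsianos, and L. E. Kavraki, "Safe and distributed kinodynamic replanning for vehicular networks," *Mobile Networks and Applications*, vol. 14, no. 3, 2009.

[4] G. Schildbach, "Contingency model-based control (CMC) for communicationless cooperative collision avoidance in robot swarms," arXiv:2512.20391, 2025.

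[5] M. Studt and G. Schildbach, "Provably safe decentralized contingency MPC under state-only information and limited sensing for nonlinear multi-agent systems," arXiv:2608.30874, 2026.

[6] J.-P. Aubin, *Viability Theory*. Birkhäuser, 1991.

[7] T. Fraichard and H. Asama, "Inevitable collision states: A step towards safer robots?" *Advanced Robotics*, vol. 18, 2004.

[8] A. Boccia, L. Grüne, and K. Worthmann, "Stability and feasibility of state constrained MPC without stabilizing terminal constraints," *Systems & Control Letters*, vol. 72, 2014.

[9] "Minimum-displacement safe admission to open formations under fixed deadlines," arXiv:2612.48141.

[10] J. Kamm, A. Terpin, and R. D'Andrea, "Contact-based optimization for collision-free motion planning for a million robots," arXiv:2610.41548, 2026.

[11] J. M. Hollerbach, "Dynamic scaling of manipulator trajectories," *J. Dynamic Systems, Measurement, and Control*, vol. 106, 1984.

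[12] J. E. Bobrow, S. Dubowsky, and J. S. Gibson, "Time-optimal control of robotic manipulators along specified paths," *Int. J. Robotics Research*, vol. 4, 1985.

[13] D. Beckert, A. Pereira, and M. Althoff, "Online verification of multiple safety criteria for a robot trajectory," in *Proc. IEEE Conf. Decision and Control*, 2017.

[14] K. Dayal and R. D. James, "Nonequilibrium molecular dynamics for bulk materials and nanostructures," *J. Mechanics and Physics of Solids*, vol. 58, 2010.

[15] D. Zhou, Z. Wang, S. Bandyopadhyay, and M. Schwager, "Fast, on-line collision avoidance for dynamic vehicles using buffered Voronoi cells," *IEEE Robotics and Automation Letters*, vol. 2, 2017.
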